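# Centering Removes an Exponential Stepsize Barrier in Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic temporal-difference learning (ETD) has a positive definite key matrix, yet it diverges in experiments on Baird's counterexample, where a regularized centered variant (RETD) converges. We show that the key matrix does not govern these algorithms at long horizons, and we identify the matrix that does. For finite problems with a unichain target policy, we derive the exact limiting dynamics as the stepsize $\alpha\to0$ and the discount $\gamma\to1$. The iterates receive only a fraction $1-\alpha^{(1-\gamma)/\kappa}$ of the expected emphasis, where $\kappa$ is the relative entropy rate between the policies. The remainder is missing from the key matrix as a rank-one term. This gives a sharp law: ETD is almost surely stable for small $\alpha\le 2^{-\kappa/(1-\gamma)}$, and the exponent cannot be reduced. The same counterexample defeats RETD. We then prove that one centering scalar removes the barrier when it is subtracted inside the emphatic weight. With the follow-on trace unchanged, this algorithm is stable and consistent at stepsizes and sample sizes independent of $\gamma$. The result includes average reward, where the trace has infinite mean and no mean ODE exists.

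## 1 Introduction

Off-policy temporal-difference (TD) learning with linear features can diverge (Baird, 1995). Emphatic TD weights each update by a follow-on trace so that the expected update is stable (Sutton et al., 2016). At a fixed discount, ETD converges with diminishing stepsizes (Yu, 2015; Liu et al., 2025), and constrained ETD follows its mean ODE as a constant stepsize tends to zero (Yu, 2016). These results do not say how small the stepsize must be. Poor behavior in practice is usually attributed to variance and treated by shortening the trace (Hallak et al., 2016; Guan et al., 2022; Zhang and Whiteson, 2022).

Chen et al. (2026) asked whether centering can improve ETD while the trace is left alone. Their method, RETD, adds one scalar with a regularization parameter $c$. On Baird's counterexample they found that ETD diverges in every run, that $c=0$ stalls, and that $c=0.5$ converges. A key-matrix analysis cannot explain this. ETD is already stable in the mean, and eliminating RETD's scalar subtracts a positive semidefinite term from the ETD key matrix. This paper asks what governs the sampled iterates, and how much centering can gain.

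The answer comes from letting the horizon grow as the stepsize shrinks. Much of the expected emphasis is then carried by events too rare to affect learning. The effect of this missing emphasis has rank one, and it can destabilize ETD unless the stepsize is exponentially small in the horizon. RETD compensates for it on Baird's features when $0<c\le 8/7$, but it does not do so in general.

A rank-one defect suggests that one scalar should be enough. We prove that it is, provided RETD's signal $F_t\rho_t\delta_t-\omega_t$ is replaced by $F_t\rho_t(\delta_t-\omega_t)$. No regularization, projection or truncation is needed.

This update has a known form. It applies emphasis to differential TD (Wan et al., 2021) and value-based reward centering (Naik et al., 2024). He et al. (2022) studied average-reward versions with an averaged trace or a shortened, biased trace. Uniform behavior in $\gamma$ has been studied on-policy by Tsitsiklis and Van Roy (2002), and for relative TD by Sakha et al. (2026). Off-policy, differential TD without emphasis can diverge even in the tabular case (Antrobius and Zhang, 2026), and its convergent gradient versions keep the behavior-weighted geometry (Zhang et al., 2021). Our scaling is motivated by the relative-entropy sample size of importance sampling (Chatterjee and Diaconis, 2018) and by the heavy tails of random affine recursions (Kesten, 1973). The proofs use perturbed test functions and time-scale separation (Kushner and Yin, 2003). It is classical that a stable mean update can coexist with an unstable random product at a given stepsize.

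There are four contributions. First, we derive the long-horizon limits of ETD and RETD. Second, we determine the sharp exponential order of the stepsize that ETD requires. Third, we prove that centering inside the emphasis gives stability and consistency uniformly over $\gamma\in[0,1]$. Fourth, we solve the limit for Baird's counterexample and recover the pattern that Chen et al. observed.

## 2 Preliminaries

Consider a finite Markov decision process with target policy $\pi$, behavior policy $\mu$ and feature matrix $\Phi$. Let $P_\pi$ and $r_\pi$ be the target transition matrix and expected reward. Under the assumptions of Section 5, the two policies have unique stationary distributions $d_\pi$ and $d_\mu$. Let $\mathcal R$ be the recurrent class of $P_\pi$ and $\mathcal T$ its set of transient states. Put
$$
\varepsilon=1-\gamma,\qquad \bar\phi=\Phi^\top d_\pi,\qquad 
\kappa=\sum_s d_\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big).
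$$
Logarithms are natural, and $|\cdot|$ is the Euclidean or operator norm.

Write $\phi_t=\phi(S_t)$, $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$ and $\delta_t=R_{t+1}+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t$. ETD with constant stepsize is
$$
F_0=1,\qquad F_{t+1}=1+\gamma\rho_tF_t,\qquad \theta_{t+1}=\theta_t+\alpha F_t\rho_t\delta_t\phi_t. \tag{1}
$$
For $\gamma<1$, the expected emphasis is $f^\top=\sum_{k\ge0}\gamma^kd_\mu^\top P_\pi^k$. The matrix $\mathrm{diag}(f)(I-\gamma P_\pi)$ is positive definite, meaning that its quadratic form is positive (Sutton et al., 2016). Hence so is the key matrix $\Phi^\top\mathrm{diag}(f)(I-\gamma P_\pi)\Phi$. As $\gamma\to1$, we have $\varepsilon f\to d_\pi$, and for $s\in\mathcal T$ the value $f(s)$ increases to a finite limit $f_*(s)$.

RETD uses the same trace and a constant $c\ge0$:
$$
\theta_{t+1}=\theta_t+\alpha(F_t\rho_t\delta_t-\omega_t)\phi_t,\qquad
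\omega_{t+1}=\omega_t+\alpha\big(F_t\rho_t\delta_t-(1+c)\omega_t\big). \tag{2}
$$
The case $c=0$ is called CETD.

These recursions are affine. Two runs on the same trajectory therefore differ at time $t$ by a random matrix $\Psi_t$ times their initial difference. We call an algorithm *stable* if $\limsup_t t^{-1}\log|\Psi_t|<0$ almost surely, and *unstable* if $\liminf_t t^{-1}\log|\Psi_t|>0$ almost surely.

## 3 Emphatic Learning at a Finite Stepsize

We begin with the intuition. Lag $k$ contributes $\gamma^k$ to the mean of the trace. This contribution comes from stretches of $k$ steps on which the behavior imitates the target, and these have probability about $e^{-\kappa k}$. During $1/\alpha$ steps, lags beyond $\log(1/\alpha)/\kappa$ should therefore have no effect. The share of emphasis that remains is about
$$
\sigma(\alpha,\gamma)=1-\alpha^{\varepsilon/\kappa}. \tag{3}
$$
Theorem 2 makes this exact.

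### 3.1 The effective key matrix

Let $\mathcal N$ be the space of $\theta$ for which $\Phi\theta$ is constant on $\mathcal R$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and let $\Pi_1=I-\Pi$. On $\mathcal N^\perp$, the on-policy matrix
$$
A_\pi=\mathbb E_{d_\pi,\pi}\big[\Pi_1\phi_t(\phi_t-\phi_{t+1})^\top\big]
$$
is positive definite, because its quadratic form is $\frac12\mathbb E_{d_\pi,\pi}[(\theta^\top(\phi_t-\phi_{t+1}))^2]$. Recurrent states receive unbounded weight in the limit, so errors in $\mathcal N^\perp$ decay quickly and stability is decided on $\mathcal N$.

Define the effective key matrices of ETD on $\mathcal N$ and of RETD on $\mathcal N\times\mathbb R$ by
$$
A_\sigma=\Pi\Big[\sum_{s\in\mathcal T}f_*(s)\,\phi(s)\big(\phi(s)-(P_\pi\phi)(s)\big)^\top+\sigma\bar\phi\bar\phi^\top\Big]\Pi, \tag{4}
$$
$$
G_\sigma=\begin{bmatrix}A_\sigma&\Pi\Phi^\top d_\mu\\ \big(\Phi^\top d_\mu-(1-\sigma)\bar\phi\big)^\top\Pi&1+c\end{bmatrix}. \tag{5}
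$$
At $\sigma=1$ these are the limits, as $\gamma\to1$, of the usual key matrices compressed to these spaces. For $\sigma<1$, each loses a term of rank at most one.

**Proposition 1.** *If a function $v$ equals the constant $\bar v$ on $\mathcal R$, then*
$$
\sum_{s\in\mathcal T}f_*(s)\,v(s)\,(v-P_\pi v)(s)\ \ge\ \tfrac12\sum_sd_\mu(s)v(s)^2-\tfrac12\bar v^2 .
$$
*In particular, $A_\sigma$ is positive definite for $\sigma\ge\frac12$.*

*Proof.* If $g$ is constant on $\mathcal R$, then $g-P_\pi g$ vanishes there, and telescoping gives
$$
\sum_{s\in\mathcal T}f_*(s)(g-P_\pi g)(s)=\sum_{k\ge0}d_\mu^\top P_\pi^k(g-P_\pi g)=d_\mu^\top g-d_\pi^\top g. \tag{6}
$$
Apply this to $g=v^2$ and use $2v(s)(v(s)-v(s'))\ge v(s)^2-v(s')^2$. For $v=\Phi\theta$, the last term of (4) adds $\sigma\bar v^2$. ∎

### 3.2 A chain counterexample

The constant $\frac12$ is sharp. Take states $0,\dots,m$ and two actions. *Advance* moves $i$ to $\min(i+1,m)$, and *reset* moves to $0$. The behavior is uniform and the target always advances. Then $\kappa=\log2$, $\mathcal R=\{m\}$ and $f_*(i)=1-2^{-i-1}$. The single feature $\phi(i)=i-1+2^{-m}$ has mean zero under $d_\mu$, and
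$$
A_\sigma=\sigma\phi(m)^2-\sum_{i<m}(1-2^{-i-1})\phi(i)=\big(\sigma-\tfrac12\big)m^2+O(m). \tag{7}
$$
For any $\sigma<\frac12$, this is negative once $m$ is large. Since $\Phi^\top d_\mu=0$, the matrix $G_\sigma$ is triangular and has the same negative eigenvalue for every $c$.

## 4 Differential Emphatic Temporal-Difference Learning

Keep the trace in (1), allow any $\gamma\in[0,1]$, and center the TD error before weighting it:
$$
\theta_{t+1}=\theta_t+\alpha F_t\rho_t(\delta_t-\omega_t)\phi_t,\qquad
\omega_{t+1}=\omega_t+\alpha F_t\rho_t(\delta_t-\omega_t). \tag{8}
$$
Following the terminology of He et al. (2022), we call this differential emphatic TD (DETD). For $\gamma<1$, its value estimate is $v=\Phi\theta+(\omega/\varepsilon)\mathbf 1$. The pair $(\theta,\omega/\sqrt\varepsilon)$ then evolves exactly as ETD with features $(\phi,\varepsilon^{-1/2})$.

Let $\phi_c=\phi-\bar\phi$. We describe the estimate by its relative values and its reward level,
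$$
y(s)=\phi_c(s)^\top\theta,\qquad \nu=\omega+\varepsilon\bar\phi^\top\theta .
$$
Then $v=y+(\nu/\varepsilon)\mathbf 1$ for $\gamma<1$. For every $\gamma$,
$$
\delta_t-\omega_t=R_{t+1}-\nu_t+\gamma y_t(S_{t+1})-y_t(S_t).
$$
These coordinates are used only in the analysis. The algorithm does not need $d_\pi$.

### 4.1 The key matrix of DETD

Let $\Pi_0$ be the orthogonal projection onto $\mathcal N\cap\mathrm{span}\{\phi_c(s):s\in\mathcal S\}$. Set
$$
a=\Pi_0(\theta-\nu\bar\phi),\qquad b=(\Pi_1\theta,\nu),\qquad x=(a,b).
$$
Since $\mathcal N^\perp=\mathrm{span}\{\phi_c(s):s\in\mathcal R\}$, the correspondence between $x$ and $(y,\nu)$ is a linear bijection independent of $\gamma$. Update (8) becomes
$$
x_{t+1}=x_t+\alpha F_t\rho_t(\delta_t-\omega_t)
\begin{bmatrix}\Pi_0\phi_c(S_t)-\varepsilon(\bar\phi^\top\phi_t)\Pi_0\bar\phi\\ \Pi_1\phi_t\\ 1+\varepsilon\bar\phi^\top\phi_t\end{bmatrix}. \tag{9}
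$$
The essential property is that $\Pi_0\phi_c$ vanishes on $\mathcal R$. Large values of the trace on recurrent states therefore move $a$ only through a term of order $\varepsilon$. The matrices that govern $b$ and $a$ are
$$
B=\begin{bmatrix}A_\pi&\Pi_1\bar\phi\\0&1\end{bmatrix},\qquad
K=\sum_{s\in\mathcal T}f_*(s)\,\Pi_0\phi_c(s)\big(\phi_c(s)-(P_\pi\phi_c)(s)\big)^\top\Pi_0. \tag{10}
$$
All eigenvalues of $B$ have positive real part. Proposition 1 with $\bar v=0$ shows that $K$ is positive definite on the range of $\Pi_0$. Neither matrix involves $\sigma$.

### 4.2 A two-state analysis

The classical two-state problem is the chain with $m=1$ and features $(1,2)$. Here $f_*(0)=\frac12$, so
$$
A_\sigma=4\sigma-\tfrac12,\qquad K=\tfrac12 .
$$
The ETD limit contracts only when $\sigma>\frac18$, which corresponds to $\alpha<(7/8)^{(\log 2)/\varepsilon}$. The DETD limit contracts for every $\sigma$.

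### 4.3 Convergence discussion

Let $\mathcal V=\mathrm{span}(\Phi,\mathbf 1)$. For $\gamma<1$, let $(y^\gamma,\nu^\gamma)$, with coordinates $x^\gamma$, describe the ETD fixed point in $\mathcal V$. It is the unique pair whose residual $e=r_\pi-\nu\mathbf 1+\gamma P_\pi y-y$ is $f$-orthogonal to $\mathcal V$. For $\gamma=1$, define the pair by
$$
\sum_sd_\pi(s)e(s)\begin{bmatrix}\Pi_1\phi(s)\\1\end{bmatrix}=0,\qquad
\sum_{s\in\mathcal T}f_*(s)e(s)\,\Pi_0\phi_c(s)=0. \tag{11}
$$
This system is block triangular with diagonal blocks $B$ and $K$, so it has a unique solution.

The first equation says that $e$ is $d_\pi$-orthogonal to $\mathcal V$. Thus $\nu^1$ is the exact reward rate of $\pi$, and on $\mathcal R$ the function $y^1$ is the on-policy average-reward TD solution of Tsitsiklis and Van Roy (1999).

For $\gamma<1$, the point $x^\gamma$ satisfies (11) with $(\varepsilon f,f)$ in place of $(d_\pi,f_*)$. These coefficients converge as $\gamma\to1$, so $\gamma\mapsto x^\gamma$ is continuous on $[0,1]$.

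## 5 Theoretical Analysis

The following conditions are in force throughout.

**Assumption 1 (Behavior).** States and actions are finite, rewards are bounded, and the behavior chain is irreducible and aperiodic. Also, $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 2 (Target).** $P_\pi$ has one recurrent class, and $\pi\ne\mu$.

**Assumption 3 (Features).** $\Phi$ has full column rank.

These conditions imply $\kappa>0$. Otherwise the policies would agree on $\mathcal R$, and irreducibility would force $\mathcal R=\mathcal S$. Assumption 3 loses no generality, since the updates stay in the row space of $\Phi$. A *problem* consists of the process, the policies and the features, but not $\alpha$ or $\gamma$.

**Theorem 2 (Long-horizon limit).** *Fix a problem, $c\ge0$ and $\tau>0$. Let $\alpha\to0$ and $\gamma\to1$ with $\sigma(\alpha,\gamma)\to\sigma\in[0,1]$. Then, in probability,*
$$
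\Psi_{\lfloor\tau/\alpha\rfloor}\to e^{-\tau A_\sigma}\Pi\quad\text{for ETD},\qquad
\Psi_{\lfloor\tau/\alpha\rfloor}\to e^{-\tau G_\sigma}\,\mathrm{diag}(\Pi,1)\quad\text{for RETD}.
$$

Every stepsize that is polynomial in $1-\gamma$ gives $\sigma=0$. The mean ODE corresponds to the opposite end, $\sigma=1$.

**Theorem 3 (Critical stepsize).**

*(a) For every problem there is $\alpha_0>0$ such that ETD is stable for all $\gamma\in[0,1)$ and all*
$$
0<\alpha\le\min\big\{\alpha_0,\ 2^{-\kappa/(1-\gamma)}\big\}.
$$

*(b) For every $r\in(0,1)$ and $c\ge0$, there are a one-feature problem, $\alpha_0>0$ and $\gamma_0<1$ with the following property. For $\gamma\in(\gamma_0,1)$, both ETD and RETD are unstable for all*
$$
2^{-r\kappa/(1-\gamma)}\le\alpha\le\alpha_0,
$$
*apart from a set occupying a fraction $O(1-\gamma)$ of each interval $[\alpha_1,2\alpha_1]$.*

The exceptional set arises because, at isolated stepsizes, a single update can annihilate the error.

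**Theorem 4 (Horizon-free convergence of DETD).** *Fix a problem.*

*(a) There are $\alpha_0,\lambda>0$ such that, for all $\alpha\in(0,\alpha_0]$ and all $\gamma\in[0,1]$, the recursion for $(y_t,\nu_t)$ satisfies*
$$
\limsup_{t\to\infty}t^{-1}\log|\Psi_t|\le-\lambda\alpha\qquad\text{a.s.}
$$

*(b) For every initialization and every $\eta>0$,*
$$
\sup_{\gamma\in[0,1]}\Pr\big(|y_t-y^\gamma|+|\nu_t-\nu^\gamma|>\eta\big)\to0
\qquad\text{as }\alpha\to0\text{ and }\alpha t\to\infty .
$$

Thus one stepsize and one sample size achieve a prescribed accuracy for every discount, including $\gamma=1$.

*Proof sketch.* The trace is not uniformly integrable as $\gamma\to1$, so its mean cannot be used for averaging. We instead solve an approximate Poisson equation for the pair $(S_t,\alpha F_t)$. It shows that emphatic sums behave like on-policy sums with weight $n=\sigma(\alpha,\gamma)/\varepsilon\to\infty$, up to fluctuations of order one over $1/\alpha$ steps. A block argument shows that the fast coordinates absorb these fluctuations. The slow coordinates follow (4), (5) or $K$. A bound on logarithmic growth extends this finite-time limit to all times, and compactness gives uniformity in $\gamma$. Theorem 3(b) is a direct calculation on the chain. Appendices A and B give complete proofs.

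## 6 Diagnostic studies

We compare the limits, in closed form, with the experiments reported by Chen et al. (2026). No new simulations are used.

### 6.1 Baird's counterexample

The features are $\phi(i)=2e_i+e_8$ for $i\le6$ and $\phi(7)=e_7+2e_8$, where $e_i$ are the standard basis vectors. The behavior visits states uniformly and the target always moves to state 7. Hence $\kappa=\log7$ and $f_*(i)=\frac17$ for $i\le 6$.

Differences among the first six values decay at rate $\frac47$. For the remaining modes, take as coordinates the mean of those six values minus $v(7)$, the value $v(7)$, and $\omega$. Then (5) becomes
$$
\begin{bmatrix}-2/7&-3\sigma&-5/7\\12/7&5\sigma&17/7\\6/7&\sigma&1+c\end{bmatrix}.
$$
ETD corresponds to the upper-left $2\times2$ block, which has trace $5\sigma-\frac27$ and determinant $\frac{26}7\sigma$. Its limit contracts exactly when $\sigma>\frac2{35}$. By (3), this threshold corresponds to $\alpha\approx10^{-5}$ at $\gamma=0.99$, and to $\alpha\approx10^{-50}$ at $\gamma=0.999$.

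For DETD, the eigenvalues of $K$ are $\frac47$ and $\frac{16}7$.

### 6.2 Why RETD has an intermediate regime

The RETD flow has characteristic polynomial $z^3+p_1z^2+p_2z+p_3$, where
$$
p_1=c+\tfrac57+5\sigma,\qquad p_2=\tfrac{16-14c}{49}+\sigma\big(5c+\tfrac{44}7\big),\qquad p_3=\tfrac{26}7\sigma c .
$$
For $c=0$ there is a zero root. For $0<c\le\frac87$ and any $\sigma>0$, we have $p_1p_2>p_3>0$, so the flow contracts by the Routh–Hurwitz criterion. For $c>\frac87$ and small $\sigma$, we have $p_2<0$, so the flow has a growing mode.

The reported experiment has $\gamma=0.99$ and $\alpha=0.01$, giving $\sigma\approx0.023<\frac2{35}$.

| Method | Limit at this $\sigma$ | Reported outcome |
|---|---|---|
| ETD | growing mode | 50 of 50 runs diverge |
| CETD | neutral mode | tail error $1.529$ |
| RETD, $c=0.5$ | all modes decay | tail error $1.4\times10^{-4}$ |

### 6.3 Scope of comparison and limitations

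The theorems are asymptotic, so the agreement at $\gamma=0.99$ is supporting evidence only. The constant $\alpha_0$ depends on the problem and is not explicit. No rate is proved in Theorem 4(b). Since $n\le\log(1/\alpha)/\kappa$, accuracy near $\gamma=1$ may improve only logarithmically in $1/\alpha$. The trace keeps its heavy tail, and we make no claim about moments of the iterates.

ETD's limit can have a growing mode only when the target has transient states. For a general problem with such a mode, Theorem 2 gives growth on the time scale $1/\alpha$. Almost sure divergence is proved for the chain family.

## 7 Conclusions and future work

At long horizons, emphatic algorithms follow a key matrix that depends on the stepsize. ETD is safe when half of its expected emphasis is realized, which requires an exponentially small stepsize. Centering inside the emphatic weight removes this requirement and keeps both the original trace and the emphatic fixed point in $\mathcal V$.

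Three questions remain. The first is an explicit bound on $\alpha_0$ in terms of the target's mixing time. The second is the extension to eligibility traces. The third is whether targets with several recurrent classes can be handled with one scalar per class.

## Appendix A. Averaging with a Heavy-Tailed Trace

Extend $Y_t=(S_t,A_t,R_{t+1},S_{t+1})$ to a two-sided stationary process. A fixed initial state is recovered by conditioning on an event of positive probability. Let $\mathbb E_t$ condition on $(Y_k)_{k<t}$, which determines $S_t$. For bounded $g$, put
$$
g_\pi(s)=\mathbb E[\rho_tg(Y_t)\mid S_t=s],\qquad \bar g=\sum_sd_\pi(s)g_\pi(s).
$$
In the appendices, $F_t=\sum_{k\ge0}\gamma^k\rho_{t-1}\cdots\rho_{t-k}$ is the stationary trace, $F_t^*\ge F_t$ is its version at $\gamma=1$, and $\hat F_t$ is the trace started from $\hat F_0=1$. Note that $\mathbb E[F_t^*1\{S_t=s\}]=f_*(s)$ for $s\in\mathcal T$.

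Fix $\tau>0$ and let $T=\lfloor\tau/\alpha\rfloor$. Constants $C$ may depend on $\tau$, but not on $\alpha$, $\gamma$ or $t$. Define
$$
u_t=\alpha F_t,\qquad \chi_t=\min(u_t,1),\qquad \psi_p(u)=\min(u^{3/2},u^p),
$$
$$
q_t=\psi_{1/4}(u_t)+\varepsilon\chi_t+\alpha(1+\log F_t).
$$
We have $\chi_t^{3/2}\le q_t$. Since $u_t\ge\alpha$, we also have $u_{t+1}\le Lu_t$ with $L=1+\max\rho$.

### A.1 The framework

Consider $z_t=(a_t,b_t)$ with
$$
z_{t+1}=(I-X_t)z_t,\qquad X_t=u_t\rho_t\,(U+\varepsilon U'_\varepsilon)(Y_t)+\alpha V(Y_t). \tag{12}
$$
The matrix functions are bounded and $U'_\varepsilon$ is polynomial in $\varepsilon$. Superscripts denote blocks.

**Proposition 5.** *Assume the following.*

- *On transitions with $S_t\in\mathcal R$ and $\rho_t>0$, the block $U^{aa}$ vanishes. One of $U^{ab}$ and $U^{ba}$ also vanishes on all these transitions.*
- *$\bar U=\mathrm{diag}(0,B)$, where all eigenvalues of $B$ have positive real part.*

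*Let $\alpha\to0$ and $\gamma\to1$, with $\gamma=1$ allowed, and let $\sigma(\alpha,\gamma)\to\sigma$. Put*
$$
W_\infty=\sum_{s\in\mathcal T}f_*(s)U_\pi(s)+\sigma\,\overline{U'_0}+\mathbb EV(Y_0).
$$
*Then $\Psi_T\to\mathrm{diag}(e^{-\tau W_\infty^{aa}},0)$ in probability, and $\max_{t\le T}\log^+|\Psi_t|$ is uniformly integrable. With $\hat F$ in place of $F$, the limit is the same and the maximum is tight.*

### A.2 Three lemmas

**Lemma 6.** *(i) $\mathbb E\sqrt{F_0^*}<\infty$. Moreover, $0\le F_t-\hat F_t\le\Xi e^{-c_0t}$ for some $c_0>0$ and an a.s. finite $\Xi$, both independent of $\alpha$ and $\gamma$.*

*(ii) $\mathbb Eq_t\le C\alpha$ and $\mathbb E(\sum_{t<T}q_t)^2\le C$.*

*Proof.* Let $l=|\mathcal S|$ and $\Lambda=\rho_t\cdots\rho_{t+l-1}$. Given $S_t$, this variable is bounded and has mean one. If it were a.s. one, the martingale of partial products would be constant. That is impossible, because the behavior can reach a state where the policies differ within $l-1$ steps. Hence
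$$
\mathbb E_t\sqrt\Lambda\le1-1/C,\qquad \mathbb E_t(\Lambda-1)^2\ge1/C .
$$
The first bound gives $\mathbb E\sqrt{\rho_0\cdots\rho_{t-1}}\le Ce^{-c_0t}$. This proves (i), with $\Xi=F_0^*\sup_te^{c_0t}\rho_0\cdots\rho_{t-1}$.

For $p\in\{\frac14,\frac12\}$, let $H_p(u)=\int_0^u(1+\sqrt x)^{2p-2}dx$. This function is increasing, concave, 1-Lipschitz and at most $u^p/p$. Also, $|H_p''|$ is decreasing and $u^2|H_p''(L^lu)|\ge\psi_p(u)/C$. Since $u_{t+l}\le\Lambda u_t+C\alpha$, Taylor's formula gives
$$
\mathbb E_tH_p(u_{t+l})\le H_p(u_t)-\psi_p(u_t)/C+C\alpha .
$$
Taking stationary expectations, and separately summing over time, yields
$$
\mathbb E\psi_{1/2}(u_t)\le C\alpha,\qquad 
\mathbb E_t\sum_{k=t}^{T-1}\psi_{1/4}(u_k)\le C(1+u_t^{1/4}).
$$
Together with $\varepsilon\mathbb E\chi_t\le\alpha$ and (i), the first bound gives $\mathbb Eq_t\le C\alpha$.

For $\varepsilon>0$, Jensen's inequality gives $\mathbb E_t\chi_{t+j}\le(\gamma^ju_t)^{1/4}+\alpha/\varepsilon$. So the conditional bound above also holds for $q_k'=\psi_{1/4}(u_k)+\varepsilon\chi_k$. Therefore
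$$
\mathbb E\Big(\sum_{t<T}q_t'\Big)^2\le C\sum_{t<T}\mathbb E\big[q_t'(1+u_t^{1/4})\big]\le C\sum_{t<T}\mathbb E\big[q_t'+\psi_{1/2}(u_t)\big]\le C.
$$
The remaining part of $q_t$ is covered by $\mathbb E(\log F_0^*)^2<\infty$. ∎

Put $\beta=\varepsilon/\kappa$ and $\ell(u)=(1-u^\beta)/\varepsilon$, read as $\log(1/u)/\kappa$ when $\varepsilon=0$. Let
$$
n=\ell(\alpha)=\int_0^{\log(1/\alpha)/\kappa}e^{-\varepsilon x}\,dx .
$$
In the limit of Proposition 5, $n\to\infty$, $\alpha n\to0$ and $\varepsilon n\to\sigma$.

**Lemma 7.** *For bounded $g$ and small $\alpha,\varepsilon$,*
$$
\chi_t\rho_tg(Y_t)=\alpha n\bar g+\Gamma_t-\Gamma_{t+1}+M_t+O(q_t),
$$
*where $\Gamma_t$ is a function of $(u_t,S_t)$, $M_t$ is a martingale difference, and $|\Gamma_t|+|\Gamma_{t+1}|+|M_t|\le C\chi_t^{3/4}$.*

*Proof.* Let $k(s)=\mathbb E[\rho_t\log\rho_t\mid S_t=s]$, so that $d_\pi^\top k=\kappa$. Since the target is unichain, we can solve
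$$
h-P_\pi h=g_\pi-\bar g,\qquad h_0-P_\pi h_0=1-k/\kappa .
$$
For $0\le u\le1$, define
$$
\Gamma(u,s)=u\,h(s)+\bar g\,\big(u\,\ell(u)+u^{1+\beta}h_0(s)\big),
$$
and set $\Gamma(u,s)=0$ for $u>1$. Because $0\le\ell(u)\le\log(1/u)/\kappa$ on $(0,1]$, we have $|\Gamma(u,s)|\le C\min(u,1)^{3/4}$.

Let $\Gamma_t=\Gamma(u_t,S_t)$, and let $M_t$ be $\chi_t\rho_tg(Y_t)+\Gamma_{t+1}$ minus its conditional mean. It remains to show that
$$
\mathbb E_t\Gamma_{t+1}-\Gamma_t=\alpha n\bar g-\chi_tg_\pi(S_t)+O(q_t). \tag{13}
$$
If $u_t>1/L$, all other terms are bounded and $q_t\ge1/C$, so (13) holds.

Otherwise write $u=u_t$, $s=S_t$ and $w=\gamma\rho_tu$. Then $u_{t+1}=w+\alpha\le1$. On $(0,1]$,
$$
\partial_x\Gamma(x,\cdot)=\bar g\,\ell(x)+O(1),\qquad |\ell(x)-n|\le|\log(x/\alpha)|/\kappa .
$$
Integrating from $w$ to $w+\alpha$ gives
$$
\Gamma_{t+1}=\Gamma(w,S_{t+1})+\alpha n\bar g+O\big(\alpha(1+\log F_t)\big).
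$$
The ratio takes finitely many values, so $(\gamma\rho)^{1+\beta}=\rho(1-\varepsilon+\beta\log\rho)+O(\varepsilon^2)$. Consequently,
$$
\begin{aligned}
\mathbb E_t[w\,h(S_{t+1})]&=u\,(P_\pi h)(s)+O(\varepsilon u),\\
\mathbb E_t[w\,\ell(w)]&=u\,\ell(u)-u+u^{1+\beta}\big(1-k(s)/\kappa\big)+O(\varepsilon u),\\
\mathbb E_t[w^{1+\beta}h_0(S_{t+1})]&=u^{1+\beta}(P_\pi h_0)(s)+O(\varepsilon u).
\end{aligned}
$$
These identities are exact when $\varepsilon=0$. By the two Poisson equations,
$$
\mathbb E_t\Gamma(w,S_{t+1})=\Gamma(u,s)-u\,g_\pi(s)+O(\varepsilon u),
$$
which proves (13). ∎

**Lemma 8.** *Suppose that $\sum_t|X_t|\le D$ and $\sum_t|X_t'|\le D$, and that the partial sums of $X_t-X_t'$ have norm at most $\eta$. Then the corresponding products satisfy $|\Psi_t-\Psi_t'|\le C_D\eta$ for all $t$.*

*Proof.* We have
$$
\Psi_t-\Psi_t'=-\sum_{k<t}X_k'(\Psi_k-\Psi_k')-\sum_{k<t}(X_k-X_k')\Psi_k .
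$$
Summation by parts bounds the last sum by $\eta(1+D)e^D$. Gronwall's inequality finishes the proof. ∎

### A.3 Proof of Proposition 5

By Lyapunov's theorem, we may choose coordinates for $b$ in which $B$ is positive definite. Fix $z_0$. Split
$$
X_t=Z_t+W_t,\qquad Z_t=u_t\rho_tg(Y_t),\qquad g(Y_t)=U(Y_t)1\{S_t\in\mathcal R\}.
$$
Then $|W_t|\le C\varpi_t$, where $\varpi_t=u_t\rho_t1\{S_t\in\mathcal T\}+\varepsilon u_t\rho_t+\alpha$.

**Step 1: logarithmic growth.** Let $\varphi_t=\frac12\log(1+|z_t|^2)$ and $J_t=z_tz_t^\top/(1+|z_t|^2)$. Since $|X_t|\le Cu_t$, we have $|J_{t+1}-J_t|\le C\chi_t$. With the trace inner product,
$$
\varphi_{t+1}-\varphi_t\le\min\big\{-\langle J_t,X_t\rangle+\tfrac12|X_t|^2,\ \log(1+|X_t|)\big\}.
$$
Use the first bound when $u_t\le1$ and the second otherwise. In both cases,
$$
\varphi_{t+1}-\varphi_t\le-\langle J_t,\chi_t\rho_tg(Y_t)\rangle+Cq_t+C\alpha F_t^*1\{S_t\in\mathcal T\}.
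$$
Insert Lemma 7. The drift $-\alpha n\langle J_t,\bar U\rangle$ is nonpositive. By summation by parts, the terms involving $\Gamma$ contribute at most $C+C\sum\chi_t^{7/4}$. Hence
$$
\max_{t\le T}\varphi_t\le C+\max_{t\le T}\Big|\sum_{k<t}\langle J_k,M_k\rangle\Big|+C\sum_{t<T}q_t+C\alpha\sum_{t<T}F_t^*1\{S_t\in\mathcal T\}.
$$
The second and third terms are bounded in $L^2$, by Doob's inequality and Lemma 6. The last is a bounded multiple of an average of identically distributed integrable variables. This proves uniform integrability.

**Step 2: the slow coefficients.** We claim that
$$
\max_{t\le T}\Big|\sum_{k<t}(W_k-\alpha W_\infty)\Big|\to0\quad\text{in probability}. \tag{14}
$$
For the term $V$, this is the ergodic theorem. For the transient term, apply the ergodic theorem with $F^*$ and use $\mathbb E[(F_t^*-F_t)1\{S_t\in\mathcal T\}]\to0$.

For the remaining term, Lemmas 6 and 7 show that the largest partial sum of $\chi_t\rho_tU_0'-\alpha n\overline{U_0'}$ is tight. Over any set of times,
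$$
\sum(u_t-\chi_t)\le\Big(\sum q_t\Big)^4, \tag{15}
$$
so tightness persists with $u_t$ in place of $\chi_t$. Multiply by $\varepsilon\to0$ and use $\varepsilon n\to\sigma$. The same argument shows that $\varepsilon\sum u_t\rho_t$ is tight, so $U_0'$ may be replaced by $U_\varepsilon'$. This proves (14). Likewise, the partial sums of $\varpi_t$ converge uniformly to a linear function of $\alpha t$.

**Step 3: blocks.** Divide $[0,T)$ into $N=\lceil n\rceil$ consecutive blocks $I_j$ whose lengths differ by at most one. Then $\alpha n|I_j|\to\tau$. Let $w_j=\sum_{t\in I_j}\varpi_t$, and let $e_j$ be the maximum, over initial segments of $I_j$, of
$$
\Big|\sum(Z_t-\alpha n\bar U)\Big|+\Big|\sum(u_t\rho_t-\alpha n)\Big| .
$$
By Step 2, $\sum_jw_j$ is tight and $\max_jw_j\to0$. Hence $\sum_jw_j^2\to0$ in probability.

Put $Q_j=\sum_{t\in I_j}q_t$, so that $\mathbb EQ_j\le C/n$. Lemma 7, Doob's inequality and (15) give
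$$
e_j\le e_j'+C(Q_j+Q_j^4),\qquad \mathbb E(e_j')^2\le C/n .
$$
Thus $\sum_je_j^2$ is tight, and $\max_j\Pr(e_j>\eta)\to0$ for each $\eta>0$.

We may therefore work on an event of arbitrarily high probability on which $\sum e_j^2$, $\sum w_j$ and $\max_{t\le T}|z_t|$ are bounded. Constants may now depend on this bound. On this event, $\sum_{t\in I_j}u_t\rho_t\le C$ for every $j$.

**Step 4: the fast coordinates.** Let $b_{(j)}$ be the value after block $j$. Since $|e^{-\tau B}|<1$, Lemma 8 with $X_t'=\alpha n\bar U$ gives a constant $\varrho<1$ such that
$$
|b_{(j)}|\le\varrho|b_{(j-1)}|+C(e_j+w_j),\qquad \max_{t\in I_j}|b_t|\le C\big(|b_{(j-1)}|+e_j+w_j\big).
$$
Iterating shows that $b_T\to0$ in probability and that $\sum_j\max_{I_j}|b_t|^2\le C$. By Cauchy–Schwarz,
$$
\sum_{t<T}|W_t^{ab}b_t|\le C\Big(\sum_jw_j^2\Big)^{1/2}\to0 . \tag{16}
$$

We next show that all partial sums of $Z_t^{ab}b_t$ tend to zero uniformly. There is nothing to prove if $Z^{ab}$ vanishes. Otherwise $Z^{ba}$ vanishes, and $b_{t+1}=(I-Z_t^{bb})b_t+O(\varpi_t)$. Lemma 8 now gives the stronger bound
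$$
|b_{(j)}|\le(\varrho+Ce_j)|b_{(j-1)}|+Cw_j .
$$
For a fixed $\varrho'\in(\varrho,1)$, we have $\varrho+Ce_j\le\varrho'(1+C'e_j^2)$. Since $\sum e_j^2$ is bounded,
$$
|b_{(j)}|\le C\Big(\varrho'^{\,j}+\sum_{i\le j}\varrho'^{\,j-i}w_i\Big).
$$
By Gronwall's inequality, the maximum and the total variation of $b_t$ on $I_j$ are at most $C(|b_{(j-1)}|+w_j)$. Since $\bar U^{ab}=0$, summation by parts in each block gives
$$
\max_{t\le T}\Big|\sum_{k<t}Z_k^{ab}b_k\Big|\le C\sum_je_j\big(|b_{(j-1)}|+w_j\big)\le C\sum_j\varrho'^{\,j}e_j+C\Big(\sum_jw_j^2\Big)^{1/2}\to0 . \tag{17}
$$

**Step 5: the slow coordinates.** Since $Z^{aa}=0$, (16) and (17) give, uniformly in $t\le T$ and in probability,
$$
a_t=a_0-\sum_{k<t}W_k^{aa}a_k+o(1).
$$
By Gronwall's inequality, $a_T$ is within $o(1)$ of the solution without the error term. Lemma 8 and (14) then give $a_T\to e^{-\tau W_\infty^{aa}}a_0$.

Finally, replacing $F$ by $\hat F$ adds to $(W_t)$ terms of total norm at most $C\alpha\Xi$, and it preserves $|X_t|\le Cu_t$. Tightness in Step 1 and the remaining steps are unaffected. ∎

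### A.4 Discounts bounded away from one

Suppose instead that $\alpha\to0$ and $\gamma\to\gamma_\infty<1$. The traces are eventually dominated by the integrable trace of a fixed discount in $(\gamma_\infty,1)$, and they converge in $L^1$. Hence $\sum_{t<T}|X_t|$ is uniformly integrable, and so is $\max_{t\le T}\log^+|\Psi_t|$, also with $\hat F$. The ergodic theorem and Lemma 8 show that $\Psi_T$ converges in probability to the time-$\tau$ map of the mean ODE at $\gamma_\infty$.

## Appendix B. Proofs of the Main Theorems

### B.1 From one block to all times

**Lemma 9.** *Consider an affine recursion for $x_t$ such that $(x_t,1)$ has the form (12), along a sequence with $\alpha\to0$. With the stationary trace, write its $T$-step map as $x\mapsto\Psi x+\xi$. Suppose that:*

- *$\xi\to0$ and $\Psi\to\Psi_\infty$ in probability, with $|\Psi_\infty|<e^{-2}$;*
- *$\log^+(|\Psi|+|\xi|)$ is uniformly integrable;*
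- *$\max_{t\le2T}|x_t|$ is tight for the run that uses $\hat F$.*

*Then, for that run, $\limsup_tt^{-1}\log|\Psi_t|\le-\alpha/\tau$ a.s. for all late terms of the sequence. Moreover, $x_t\to0$ in probability whenever $\alpha t\to\infty$.*

*Proof.* The variable $\zeta=(\log|\Psi|+2)^+$ is a Lipschitz function of $\Psi$, and $\mathbb E\zeta\to0$. By Lemma 6, the maps formed with $F$ and with $\hat F$ on a block $[t_0,t_0+T)$ differ by at most
$$
C\,\Xi\,e^{-c_0t_0}\prod_{t_0\le t<t_0+T}(1+Cu_t). \tag{18}
$$
For fixed $\alpha$, the logarithm of this product is stationary and integrable, so it is $o(t_0)$ a.s. Thus (18) tends to zero, and incomplete blocks do not affect the growth rate. By the ergodic theorem, that rate is at most $(-2+\mathbb E\zeta)/T$. This proves the first claim.

For the second claim, note that $\mathbb E\log(1+Cu_t)\le C\sqrt\alpha$. By the maximal ergodic inequality, with probability tending to one,
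$$
\sum_{k<t}\log(1+Cu_k)\le c_0t/4\qquad\text{for all }t.
$$
On this event, (18) is at most $C\Xi e^{-c_0T/2}$ for all $t_0\ge T$.

Write $t=t_1+kT$ with $T\le t_1<2T$, so that $k\to\infty$. Number the blocks backward from $t$ as $0,1,\dots$, with stationary variables $\zeta_i,\xi_i$. Fix $\eta>0$. By the maximal inequality and a union bound, the conditions
$$
\sum_{j<i}\zeta_j\le i/2,\qquad |\xi_i|\le\eta e^{i/2}\qquad(i\ge0)
$$
fail with probability at most $2\mathbb E\zeta+\Pr(|\xi|>\eta)+2\mathbb E\log^+(|\xi|/\eta)$, which tends to zero.

By (18), with probability tending to one, passing to $\hat F$ increases each relevant $\zeta_i$ by at most $\frac12$ and each $|\xi_i|$ by at most $\eta$. The last $i$ blocks then contract by $e^{-i}$, and
$$
|x_t|\le e^{-k}|x_{t_1}|+\sum_{i\ge0}2\eta e^{-i/2}\le e^{-k}|x_{t_1}|+6\eta .
$$
Since $x_{t_1}$ is tight and $\eta$ is arbitrary, the claim follows. ∎

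### B.2 Application to ETD and RETD

*Proof of Theorem 2.* The homogeneous part of RETD has the form (12), with
$$
U=\begin{bmatrix}\phi_t\\1\end{bmatrix}\begin{bmatrix}\phi_t-\phi_{t+1}\\0\end{bmatrix}^\top,\qquad
U'=\begin{bmatrix}\phi_t\\1\end{bmatrix}\begin{bmatrix}\phi_{t+1}\\0\end{bmatrix}^\top,\qquad
V=\begin{bmatrix}0&\phi_t\\0&1+c\end{bmatrix}.
$$
Take $a=(\Pi\theta,\omega)$ and $b=\Pi_1\theta$. If $S_t\in\mathcal R$ and $\rho_t>0$, then $S_{t+1}\in\mathcal R$ and $\Pi\phi_t=\Pi\phi_{t+1}=\Pi\bar\phi$. Hence $U^{aa}$ and $U^{ba}$ vanish on these transitions. Stationarity of $d_\pi$ gives $\bar U^{ab}=0$, and $\bar U^{bb}=A_\pi$.

Proposition 5 therefore applies. The block $W_\infty^{aa}$ is (5), where the lower-left entry follows from (6). Deleting the coordinate $\omega$ gives the statement for ETD. ∎

*Proof of Theorem 3(a).* If the claim fails, there is a sequence of parameters at which ETD is not stable, with $\alpha\to0$ and $\sigma(\alpha,\gamma)\ge\frac12$. Pass to a subsequence on which $\gamma$ and $\sigma(\alpha,\gamma)$ converge.

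If $\gamma\to1$, use Proposition 5 as above, together with Proposition 1. Otherwise use Section A.4 and the positive definiteness of the key matrix. In either case, the limiting map has norm below $e^{-2}$ for large $\tau$. Lemma 9, with $\xi=0$, gives a contradiction. ∎

*Proof of Theorem 3(b).* Let $\sigma_0=1-2^{-r}<\frac12$. By (7), choose the chain length so that $A_{\sigma_0}<-(2+c)$. Below, $o(1)$ is uniform as $\alpha,\varepsilon\to0$ subject to $\sigma(\alpha,\gamma)\le\sigma_0$.

After a reset followed by $k$ advances, the trace is $F(k)=\sum_{j\le k}(2\gamma)^j$. In stationarity, this history followed by a further advance has probability $2^{-k-2}$. ETD then multiplies the error by $1-h_k$, where
$$
h_k=\begin{cases}2\alpha F(k)\phi(k)\big(\phi(k)-\gamma\phi(k+1)\big),&k<m,\\ 2\alpha\varepsilon\phi(m)^2F(k),&k\ge m.\end{cases}
$$
A reset leaves the error unchanged.

Exclude those $\alpha$ for which $|1-2\alpha\varepsilon\phi(m)^2F(k)|<\varepsilon$ for some $k\ge0$. Since $F(k+1)\ge2\gamma F(k)$, these occupy a fraction $O(\varepsilon)$ of any interval $[\alpha_1,2\alpha_1]$. For the remaining small $\alpha$, no multiplier vanishes, including those before the first reset. The a.s. growth rate is therefore
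$$
\lambda(\alpha)=\sum_{k\ge0}2^{-k-2}\log|1-h_k| .
$$
Let $k_*$ be the first $k\ge m$ with $h_k>\frac12$. From $(2\gamma)^k\le F(k)\le2^{k+1}$, we obtain
$$
2^{-k_*}\le C\alpha\varepsilon,\qquad k_*\le\frac{\log(C/(\alpha\varepsilon))}{\log(2\gamma)} .
$$
The second bound gives $\gamma^{k_*}\ge1-\sigma_0-o(1)$. Now split the series into three ranges.

- The terms with $k<m$ sum to $\alpha(-A_0+o(1))$, with $A_0$ given by (7).
- The terms with $k\ge k_*$ sum to at least $-C\alpha\varepsilon\log(1/\varepsilon)=o(\alpha)$.
- For $m\le k<k_*$, use $\log(1-h)\ge-h-h^2$, the bound $\sum h_k\le C$, and $2^{-k-2}h_k\le\alpha\varepsilon\phi(m)^2\gamma^{k+1}/(2\gamma-1)$. These terms sum to at least $-\alpha\phi(m)^2(1-\gamma^{k_*}+o(1))$.

Hence $\lambda(\alpha)\ge\alpha(-A_{\sigma_0}-o(1))>0$, and ETD is unstable.

For RETD, the determinant of one update equals $1-\alpha(1+c)$ times the ETD multiplier at the stepsize
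$$
\alpha'=\alpha\,\frac{1-\alpha c}{1-\alpha(1+c)}\ \ge\ \alpha .
$$
Also exclude those $\alpha$ for which $\alpha'$ is excluded, which again removes a fraction $O(\varepsilon)$. Then $|\det\Psi_t|$ grows a.s. at rate at least $\alpha(-A_{\sigma_0}-1-c-o(1))>0$. Since $|\Psi_t|^2\ge|\det\Psi_t|$, RETD is unstable. ∎

### B.3 Application to DETD

Take any sequence with $\alpha\to0$, and pass to a subsequence on which $\gamma\to\gamma_\infty$ and $\sigma(\alpha,\gamma)$ converges. We verify the hypotheses of Lemma 9 for $x_t-x^{\gamma_\infty}$.

Suppose first that $\gamma_\infty<1$. DETD is ETD with features $(\phi,\varepsilon^{-1/2})$, and that key matrix is positive definite on the span of these feature vectors. Its mean flow therefore drives the value estimate to the fixed point in $\mathcal V$, and drives $x$ to $x^{\gamma_\infty}$. Section A.4 gives the hypotheses for large $\tau$.

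Now suppose that $\gamma_\infty=1$, and write $x^1=(a^1,b^1)$. Take $(a-a^1,1)$ as the slow variable and $b-b^1$ as the fast variable. Then (9) has the form (12) with $V=0$. Put
$$
\delta_t^*=R_{t+1}-\nu^1+y^1(S_{t+1})-y^1(S_t).
$$
At $\varepsilon=0$, on transitions with $S_t\in\mathcal R$ and $\rho_t>0$,
$$
\delta_t-\omega_t=\delta_t^*-\begin{bmatrix}\phi_t-\phi_{t+1}\\1\end{bmatrix}^\top(b_t-b^1).
$$
On these transitions $\Pi_0\phi_c(S_t)=0$, so $U^{aa}$ and $U^{ab}$ vanish. The first equation in (11) gives $\bar U^{ba}=0$, and $\bar U^{bb}$ is the matrix $B$ of (10). Thus Proposition 5 applies.

It remains to compute $W_\infty^{aa}$. By the second equation in (11), the transient states contribute $\mathrm{diag}(K,0)$, where the zero belongs to the constant coordinate. By (9), the only possibly nonzero column of the slow block of $\overline{U_0'}$ is
$$
\Pi_0\bar\phi\ \mathbb E_{d_\pi,\pi}\big[(\bar\phi^\top\phi_t)\,\delta_t^*\big].
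$$
It vanishes because the residual at $x^1$ is $d_\pi$-orthogonal to $\mathcal V$. Hence $W_\infty^{aa}=\mathrm{diag}(K,0)$ for every $\sigma$.

The $T$-step map of $x-x^1$ therefore has $\xi\to0$ and $\Psi\to\mathrm{diag}(e^{-\tau K},0)$. This limit has norm below $e^{-2}$ for large $\tau$. Proposition 5, applied with $\tau$ and with $2\tau$, supplies the required uniform integrability and tightness.

### B.4 Conclusion of the proof

If Theorem 4(a) failed, there would be $\alpha_j\le1/j$ and $\gamma_j\in[0,1]$ for which the growth rate exceeds $-\alpha_j/j$ with positive probability. Along a subsequence, Section B.3 and Lemma 9 bound that rate by $-\alpha_j/\tau$ for a fixed $\tau$. This is a contradiction.

If Theorem 4(b) failed, there would be a sequence with $\alpha_j\to0$ and $\alpha_jt_j\to\infty$ on which the stated probability stays bounded away from zero. Along a subsequence, Lemma 9 gives $x_{t_j}\to x^{\gamma_\infty}$ in probability, and Section 4.3 gives $x^{\gamma_j}\to x^{\gamma_\infty}$. This is again a contradiction. ∎
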